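# How Accurately Must a Plug-in Solver Solve a Pseudo MDP?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear transition model without anchor states, the empirical model can have negative transition probabilities, and its Bellman operator need not be a contraction. We determine how much such a model amplifies the error of the solver that plans in it. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. Suppose that $N$ samples are drawn at each of $K$ representative state-action pairs, whose features express all other features with coefficients of $\ell_1$ norm at most $L$. We prove that, asymptotically, the worst-case factor multiplying the solver's Bellman residual is exactly

$$1+\gamma LH(1+\kappa+\dots+\kappa^{D-1}),\qquad \kappa=\gamma(L-1)H,\qquad D=\lceil \log K/\log N\rceil,$$

whenever $\log K/\log N$ tends to a non-integer. For solvers with a fixed tolerance, the sample complexity therefore passes through the values $K^2,K^{3/2},K^{4/3},\dots$ at explicit thresholds. If $\gamma L>1$, solving to the statistical precision $N^{-1/2}$ requires $N=\exp((1+o(1))\sqrt{2\log\kappa\log K})$, and this suffices. We also obtain the sharp transient behavior of value iteration, matching bounds for greedy policies, and an extension to stochastic games.

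## 1 Introduction

Model-based reinforcement learning (RL) separates estimation from planning. One estimates a transition model and passes it to a solver. Real solvers stop at a finite tolerance, so a guarantee for this approach has two terms: a statistical error, and the solver's error multiplied by an amplification factor. When the estimate is a Markov decision process (MDP), that factor is bounded in terms of the discount factor alone. The sample size and the tolerance can then be chosen separately.

Cui and Yang (2020) established such a guarantee for linear transition models with anchor states, where every feature is a convex combination of $K$ sampled features. They also considered signed combinations of $\ell_1$ norm at most $L$. The estimate is then a *pseudo MDP*, whose transition matrix may have negative entries. For this case they analyzed value iteration, started at zero and stopped at a prescribed time, and left other solvers open. We ask a quantitative question about all solvers at once.

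> *By how much does an empirical pseudo MDP amplify the error of its solver?*

The standard arguments cover two extremes. If $\gamma L<1$, the empirical Bellman operator is a contraction and the factor is at most $1/(1-\gamma L)$. If each pair receives more than about $K$ samples, uniform convergence over the feature class gives a bounded factor, at a total cost of about $K^2$ samples. In between, the only evident bound lets an error grow like $(\gamma L)^t$ in $t$ steps.

We show that the correct bound truncates the binomial expansion of $(\gamma L)^t$:

$$\gamma^tL\sum_{j\ge0}\binom{t-1}{j}(L-1)^j\qquad\text{is replaced by}\qquad\gamma^tL\sum_{j<D}\binom{t-1}{j}(L-1)^j,\qquad D\approx\frac{\log K}{\log N}.$$

An error can use the excess mass $L-1$ only $D$ times. The truncated coefficients are summable in $t$, and their sum is the amplification factor. A tree-shaped model attains all of them simultaneously. The sample size and the tolerance are therefore coupled, as Table 1 shows.

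| Features | Solver | Total samples |
|---|---|---|
| $L=1$ (Cui and Yang, 2020) | any, with a small fixed tolerance | $\widetilde O(K)$ |
| any $L$ (Cui and Yang, 2020) | value iteration, prescribed start and stop | $\widetilde O(K)$ |
| $L>1$ (this work) | any, residual $\rho$ with $A_D\rho<\epsilon<A_{D+1}\rho$ | $\widetilde\Theta(K^{1+1/D})$ |
| $\gamma L>1$ (this work) | any, residual $\rho\to0$ | $\widetilde\Theta\big(K^{1+(1+o(1))\log\kappa/\log(1/\rho)}\big)$ |
| $\gamma L>1$ (this work) | any, residual $N^{-1/2}$ | $K e^{(1+o(1))\sqrt{2\log\kappa\log K}}$ |

*Table 1: Dependence on $K$, with $\gamma$, $L$ and the target accuracy $\epsilon$ fixed. The factor $A_D$ is given in Definition 2. Tildes hide powers of $\log K$.*

The proof approximates the solver's output by a run of value iteration in which a few rows of the model are corrected by hand. That run has a short description, so it can in turn be approximated with fewer corrections. After $D$ rounds no correction remains.

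## 2 Related Work

**Generative Model.** The tabular plug-in approach is minimax optimal (Azar et al., 2013; Agarwal et al., 2020), up to constant factors among nonadaptive samplers (Zurek and Chen, 2026). With anchor states it needs $\widetilde O(KH^3/\epsilon^2)$ samples (Cui and Yang, 2020; Wang, Yan and Fan, 2021). In all these results the estimate is a true MDP.

Without anchor states, Yang and Wang (2019) and Jia et al. (2019) obtain complexity linear in $K$ for well-conditioned features. Kitamura et al. (2023) obtain $\widetilde O(K^2H^3/\epsilon^2)$ for general linear MDPs and small $\epsilon$. These are specific algorithms that draw fresh samples at each iteration, so the question of solving a fixed empirical model does not arise for them.

**Pseudo MDPs and Error Amplification.** Yao et al. (2014) introduced pseudo MDPs. Their guarantees, and those of Ávila Pires and Szepesvári (2016), assume that a suitable operator of the learned model is a contraction. Under weaker assumptions than ours, errors can grow geometrically with the horizon (Zanette et al., 2019; Wang, Wu, Salakhutdinov and Kakade, 2021). Here the transition model is exactly linear and the population operator is a contraction, so all additional amplification comes from finite samples. The closest result to ours is Theorem 3 of Cui and Yang (2020). We know of no earlier sharp bound on this amplification.

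**Decoupling and Compression.** Our auxiliary runs extend the auxiliary MDPs of Cui and Yang (2020), which build on Agarwal et al. (2020). The observation that one row influences each Bellman update through a single scalar is due to Cui and Yang. The principle that a short description limits overfitting comes from sample compression (Littlestone and Warmuth, 1986) and adaptive data analysis (Dwork et al., 2015). Recording only the answers that need correction is the idea of the median mechanism (Roth and Roughgarden, 2010). We add the repeated compression across rows, and a clipping step that yields the exact constant.

## 3 Preliminaries

**Discounted Markov Decision Process.** Let $M=(\mathcal S,\mathcal A,P,r,\gamma)$ have finite state and action spaces, a known reward $r\in[0,1]$, and $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$, and let $\|\cdot\|$ be the supremum norm. The Bellman operator

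$$\mathcal TV(s)=\max_a\,\{r(s,a)+\gamma P(s,a)V\}$$

is a $\gamma$-contraction with fixed point $V^*\in[0,H]^{\mathcal S}$. The value of a policy $\pi$ is denoted by $V^\pi$.

**Feature-based Linear Transition Model.** We are given $\phi:\mathcal S\times\mathcal A\to\mathbb R^K$ such that $P(s'|s,a)=\sum_k\phi_k(s,a)\psi_k(s')$ for unknown functions $\psi_k$.

**Generative Model Oracle.** A query $(s,a)$ returns an independent sample from $P(\cdot|s,a)$.

## 4 Empirical Model and Solver Accuracy

We use Assumption 2 of Cui and Yang (2020) and their empirical model.

**Assumption 1 (Representative pairs).** There are pairs $(s_k,a_k)$, indexed by $\mathcal K=\{1,\dots,K\}$, such that every feature can be written as $\phi(s,a)=\sum_k\lambda_k^{s,a}\phi(s_k,a_k)$ with $\sum_k|\lambda_k^{s,a}|\le L$.

Let $\Lambda$ be the matrix of these coefficients, and let $P_{\mathcal K}$ have rows $P_k=P(s_k,a_k)$. Then $P=\Lambda P_{\mathcal K}$. The rows of $\Lambda$ therefore sum to one, so $L\ge1$. The anchor-state case is $L=1$.

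> **Algorithm 1: Plug-in approach with tolerance $\rho$**
> 1. Draw $N$ samples from each $P_k$, and let $\widehat P_k$ be their empirical distribution.
> 2. Set $\widehat P=\Lambda\widehat P_{\mathcal K}$ and $\widehat{\mathcal T}V(s)=\max_a\{r(s,a)+\gamma\widehat P(s,a)V\}$.
> 3. Obtain from a solver any $V$ with $\|V-\widehat{\mathcal T}V\|\le\rho$.
> 4. Return $V$ and a policy $\widehat\pi$ that is greedy for $r+\gamma\widehat PV$.

A pseudo MDP need not have a policy that is best at all states, so a solver cannot be judged by its distance from such a policy. The Bellman residual is always defined, and it can be checked without further samples.

**Definition 1 (Solutions and runs).** A *$\rho$-solution* is a function $V\in\mathbb R^{\mathcal S}$ with $\|V-\widehat{\mathcal T}V\|\le\rho$. A *$\rho$-run* is a sequence with $\|V_{t+1}-\widehat{\mathcal T}V_t\|\le\rho$ for all $t$. Both may depend arbitrarily on the samples.

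Value iteration is a $0$-run, and a $\rho$-solution gives a constant $\rho$-run.

**Definition 2 (Amplification factor).** For integers $d\ge0$, set $c_0^{(d)}=1$ and

$$c_t^{(d)}=\gamma^tL\sum_{j=0}^{d-1}\binom{t-1}{j}(L-1)^j\quad(t\ge1),\qquad A_d=\sum_{t\ge0}c_t^{(d)}.$$

**Proposition 1.** *Let $\kappa=\gamma(L-1)H$. Then:*

1. *$c_{t+1}^{(d)}=\gamma c_t^{(d)}+\gamma(L-1)c_t^{(d-1)}$ for $d\ge1$ and $t\ge0$.*
2. *$A_d=1+\gamma LH\sum_{j<d}\kappa^j$. For $d\ge1$ we have $H\le A_d=H+\kappa A_{d-1}\le LHA_{d-1}$.*
3. *$c_t^{(d)}\le(2LH)^de^{-t/(2H)}$.*

Note that $\kappa>1$ exactly when $\gamma L>1$. For $L=1$ and $d\ge1$ we recover the classical factor $A_d=H$. For $\gamma L<1$, the factor tends to $1/(1-\gamma L)$ as $d\to\infty$. It grows linearly in $d$ when $\gamma L=1$, and geometrically when $\gamma L>1$. For example, $\gamma=0.9$ and $L=2$ give $A_1=19$, $A_2=181$ and $A_3=1639$.

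## 5 Plug-in Solver Approach for Pseudo MDPs

This section states the upper bound, the lower bound and the resulting tradeoff. Complete proofs are in the appendix.

### 5.1 Upper Bound for Arbitrary Solvers

**Theorem 1 (Amplification of solver error).** *Suppose Assumption 1 holds. Let $D\ge1$ be an integer, $\delta,\xi\in(0,1]$, $\epsilon\in(0,\sqrt H]$, and $\ell=D\log(2LH)+\log\frac{2KH}{\delta\epsilon}$. Assume that*

$$N\ge C\left(\frac{L^2H^4\log(2K/\delta)}{\epsilon^2}+K^{1/D}\,\frac{L^2H^3\ell^4}{\xi^2}\right),\tag{1}$$

*where $C$ is an absolute constant. With probability at least $1-\delta$, the following hold simultaneously for all $\rho\in[0,1]$.*

1. *Every $\rho$-solution $V$ and its greedy policy $\widehat\pi$ satisfy*
$$\|V-V^*\|\le\epsilon+(1+\xi)A_D\rho,\qquad\|V^*-V^{\widehat\pi}\|\le\epsilon+12LHA_{D-1}\rho.$$

2. *Every $\rho$-run with $\|V_0-V^*\|\le H$ satisfies, for all $t\ge0$,*
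$$\|V_t-V^*\|\le\epsilon+(1+\xi)\big(c_t^{(D)}\|V_0-V^*\|+A_D\rho\big).$$
*For an arbitrary $V_0$, we have $\|V_t-V^*\|\le\epsilon+(1+\xi)A_D\rho$ for all large $t$.*

3. *The equation $V=\widehat{\mathcal T}V$ has a solution.*

The integer $D$ is a parameter of the analysis only. Increasing it reduces the factor $K^{1/D}$ in (1) and raises the coefficient of $\rho$. Part 3 shows that the task given to the solver is feasible at every tolerance.

The proof rests on the following construction. For $\theta\in\mathbb R^K$, let

$$G(\theta)(s)=\max_a\{r(s,a)+\gamma\lambda^{s,a}\cdot\theta\},$$

so that $\widehat{\mathcal T}V=G(\widehat P_{\mathcal K}V)$. Fix a length $T$ and a finite grid $\Gamma\subset\mathbb R$, both specified in the appendix. Let $[x]$ be the point of $\Gamma$ nearest to $x$, with ties broken by a fixed rule.

**Definition 3 (Auxiliary run).** For $J\subseteq\mathcal K$, let $\mathcal X(J)$ be the set of sequences $X_0,\dots,X_T$ with $X_0=V^*$ and $X_{t+1}=G(\theta_t)$, where

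$$\theta_t\in\Gamma^K,\qquad\theta_t(k)=[\widehat P_kX_t]\quad\text{for all }k\notin J.$$

The rows in $J$ are set freely, and the other rows perform rounded value iteration. Clearly $\mathcal X(J)\subseteq\mathcal X(J')$ when $J\subseteq J'$. We write $\overline X$ for the only element of $\mathcal X(\emptyset)$.

A run in $\mathcal X(J)$ is determined by $T|J|$ grid points and the samples outside $J$. Consequently, up to factors polynomial in $L$, $H$, $\ell$ and $1/\xi$, only $|J|/N$ rows can overfit it.

The solver's output is approximated by a run in $\mathcal X(\mathcal K)$. We follow this run with a second one, correcting a row only when it overfits the difference between the two. The number of free rows falls by a factor of about $N$, while an approximation error $y$ becomes about $\kappa y+H\rho$. After $D$ repetitions we reach $\overline X$ with error about $A_D\rho$. Finally, $\overline X$ stays close to $V^*$.

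### 5.2 Matching Lower Bound

**Theorem 2 (Sharpness).** *Let $\gamma,\delta\in(0,1)$, $L\ge1$, $\xi\in(0,1/4]$ and $\rho\in(0,1]$. Let $D\ge1$, $n\ge2$ and $K\ge6n^{D-1}$ be integers. There are two models satisfying Assumption 1 such that, for every $N\le\xi\delta n/D$, each of the following holds with probability at least $1-\delta$.*

1. *In the first model, some $\rho$-solution has $\|V-V^*\|\ge(1-\xi)A_D\rho$. Moreover, some $V_0$ with $\|V_0-V^*\|=1$ has $\|\widehat{\mathcal T}^tV_0-V^*\|\ge(1-\xi)c_t^{(D)}$ for all $t$.*

2. *In the second model, provided also that $N\le n/H$, the greedy policy of some $\rho$-solution has*
$$\|V^*-V^{\widehat\pi}\|\ge\min\{H/4,\ \gamma LHA_{D-1}\rho/8\}.$$

Suppose that $K\to\infty$ and $\log K/\log N$ tends to a number in $(D-1,D)$. Both theorems then apply, with the same $D$ and arbitrarily small $\epsilon$ and $\xi$. Thus $A_D$ and every $c_t^{(D)}$ are asymptotically exact. For $\gamma\ge1/2$, the policy coefficient is sharp up to an absolute constant.

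In the first model, $V^*$ is the unique exact solution of the empirical Bellman equation, so the whole error is due to the tolerance. An optimistic solver, which maximizes the value of the initial state over all $\rho$-solutions, incurs this error. Requiring $V\in[0,H]^{\mathcal S}$ does not help, since the bad solution lies in this range whenever $A_D\rho\le H/2$.

### 5.3 Tradeoff between Samples and Solver Accuracy

Fix $\gamma$, $L>1$, $\epsilon\in(0,1/4]$ and $\delta\in(0,1/2)$. Call $N$ *sufficient for tolerance $\rho$* if, in every model satisfying Assumption 1, with probability at least $1-\delta$ all $\rho$-solutions have $\|V-V^*\|\le\epsilon$. Let $N^\star(K,\rho)$ be the least such $N$.

**Corollary 1 (Sample complexity).** *As $K\to\infty$, the following hold.*

1. *If $\rho$ is fixed and $A_D\rho<\epsilon<A_{D+1}\rho$ with $D\ge1$, then $KN^\star=\widetilde\Theta(K^{1+1/D})$.*

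2. *If $\gamma L>1$ and $0<\rho=\rho_K\to0$, then*
$$\log N^\star=(1+o(1))\frac{\log\kappa\,\log K}{\log(1/\rho)}+O(\log\log K).$$

3. *If $\gamma L>1$, the least $N$ that is sufficient for tolerance $N^{-1/2}$ is $\exp\big((1+o(1))\sqrt{2\log\kappa\log K}\big)$.*

*Parts 2 and 3 remain true if sufficiency is defined by $\|V^*-V^{\widehat\pi}\|\le\epsilon$.*

It is common to stop optimizing once the optimization error reaches the noise level $N^{-1/2}$. By part 3, this rule costs more than any power of $\log K$ in the worst case. By part 2, a guarantee with $\widetilde O(K)$ samples holds exactly when $\log(1/\rho)=\Omega(\log K/\log\log K)$.

## 6 Extension to Two-player Turn-based Stochastic Games

In a turn-based zero-sum game, each state belongs to a maximizing or a minimizing player. At the states of the latter, the maximum in $\mathcal T$, $\widehat{\mathcal T}$ and $G$ becomes a minimum. The fixed point $V^*$ is then the value of the game.

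**Theorem 3 (Stochastic games).** *Theorem 1 holds for turn-based zero-sum games, with the policy guarantee for the greedy pair $(\widehat\pi_1,\widehat\pi_2)$ replaced by*

$$\Big\|\max_{\pi_1}V^{\pi_1,\widehat\pi_2}-\min_{\pi_2}V^{\widehat\pi_1,\pi_2}\Big\|\le\epsilon+12LHA_{D-1}\rho.$$

Each strategy is thus near-optimal against a best response. An MDP is a special case of a game, so Theorem 2 shows that these bounds are sharp as well.

## 7 Discussion

We have determined the worst-case cost of solver error in an empirical pseudo MDP. The lower bounds concern Algorithm 1 with the given representative pairs and the least favorable solver of a given tolerance. They are not lower bounds for all learning algorithms. Several questions remain.

- *Dependence on the horizon.* The coefficient $A_D$ and the power $K^{1/D}$ are sharp. We have not optimized the powers of $H$ and $\ell$ in (1).
- *Transitions between steps.* At $N\asymp K^{1/D}$, the factor changes from $A_{D+1}$ to $A_D$. Our bounds locate this change only up to logarithmic factors.
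- *Convergence of solvers.* Theorem 1 confines value iteration and all exact solutions to a small ball. It does not show that the solution is unique or that value iteration converges to a point.

## Broader Impact

This work is theoretical. It indicates that stopping rules designed for MDPs should be tightened when a learned model has signed weights.

## References

- A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- B. Ávila Pires and C. Szepesvári. Policy error bounds for model-based reinforcement learning with factored linear models. COLT, 2016.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Q. Cui and L. F. Yang. Is plug-in solver sample-efficient for feature-based reinforcement learning? NeurIPS, 2020. arXiv:2010.05673.
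- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- W. A. Horn. Some fixed point theorems for compact maps and flows in Banach spaces. *Trans. Amer. Math. Soc.* 149:391–404, 1970.
- Z. Jia, L. F. Yang and M. Wang. Feature-based Q-learning for two-player stochastic games. arXiv:1906.00423, 2019.
- T. Kitamura et al. Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: theory and practice. ICML, 2023.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18:1269–1283, 1990.
- A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. STOC, 2010.
- B. Wang, Y. Yan and J. Fan. Sample-efficient reinforcement learning for linearly-parameterized MDPs with a generative model. arXiv:2105.14016, 2021.
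- R. Wang, Y. Wu, R. Salakhutdinov and S. Kakade. Instabilities of offline RL with pre-trained neural representation. arXiv:2103.04947, 2021.
- L. F. Yang and M. Wang. Sample-optimal parametric Q-learning using linearly additive features. ICML, 2019.
- H. Yao, C. Szepesvári, B. Ávila Pires and X. Zhang. Pseudo-MDPs and factored linear action models. IEEE ADPRL, 2014.
- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Limiting extrapolation in linear approximate value iteration. NeurIPS, 2019.
- M. Zurek and Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

# Appendix

**Notations.** We write $E_k=\widehat P_k-P_k$ and $x_+=\max\{x,0\}$. We repeatedly use

$$\|G(\theta)-G(\theta')\|\le\gamma\|\Lambda(\theta-\theta')\|,\qquad\|\Lambda\theta\|\le L\|\theta\|,\qquad\|\Lambda P_{\mathcal K}g\|=\|Pg\|\le\|g\|.\tag{2}$$

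## A Additional Preliminary

Besides Hoeffding's inequality, we use two published results.

**Dvoretzky–Kiefer–Wolfowitz inequality** (Massart, 1990). If $\widehat F$ is the empirical distribution function of $N$ independent samples with distribution function $F$, then $\Pr(\sup|\widehat F-F|>x)\le2e^{-2Nx^2}$.

**Horn's theorem** (Horn, 1970; special case). Let $S_0\subset S_1\subset S_2$ be nonempty convex subsets of $\mathbb R^m$, with $S_0,S_2$ compact and $S_1$ open. Let $f:\mathbb R^m\to\mathbb R^m$ be continuous. If $f^t(S_1)\subset S_2$ for all $t$, and $f^t(S_1)\subset S_0$ for all large $t$, then $f$ has a fixed point.

*Proof of Proposition 1.* Part 1 is Pascal's rule for $t\ge1$. For $t=0$ it reads $\gamma L=\gamma+\gamma(L-1)$.

The formula in part 2 follows from $\sum_{t\ge1}\gamma^t\binom{t-1}{j}=(\gamma H)^{j+1}$. The remaining claims follow from $A_{d-1}\ge1$ and $1+\gamma LH=H+\kappa\le LH$.

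For part 3, apply part 2 with the discount factor $\gamma'=(1+\gamma)/2$, whose horizon is $2H$. This gives $(\gamma'/\gamma)^tc_t^{(d)}\le(2LH)^d$. Finally, $\gamma/\gamma'\le e^{-1/(2H)}$. ∎

## B Upper Bound

### B.1 Discounted MDP

Set

$$A=A_D,\qquad R=30A^2,\qquad\zeta=\frac{\epsilon}{100LH},\qquad\nu=\frac{\zeta}{LA},\qquad B=K^{1/D},$$

$$T=\Big\lceil2H\log\frac{(2LH)^DR}{\zeta}\Big\rceil,\qquad\alpha=\frac{\xi}{2LT},\qquad\Gamma=\nu\mathbb Z\cap[-14AR,14AR].$$

We have $\epsilon<H\le A\le(LH)^D$ and $\zeta\le1/100$. Hence $15H\le T=O(H\ell)$ and $\log|\Gamma|=O(\ell)$. With Proposition 1, this gives

$$L\alpha\le\frac1{30H},\qquad(1+L\alpha)^T\le1+\xi,\qquad c_T^{(d)}R\le\zeta\quad(d\le D).\tag{3}$$

Rounding changes a number of absolute value at most $13AR$ by at most $\nu$.

**Definition 4 (Overfitting).** Row $k$ *overfits* $f\in\mathbb R^{\mathcal S}$ if $|E_k\mathbf 1\{f\le z\}|>\alpha/2$ for some $z\in\mathbb R$.

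**Lemma 1.** *A row overfits a fixed $f$ with probability at most $2e^{-N\alpha^2/2}$. If row $k$ does not overfit $f$, and $g$ is a nondecreasing function of $f$, then $|E_kg|\le\alpha\|g\|$.*

*Proof.* The first claim is the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, every sublevel set of $g$ is a sublevel set of $f$, and

$$E_kg=-\int_{-\|g\|}^{\|g\|}E_k\mathbf 1\{g\le z\}\,dz.\qquad∎$$

**Lemma 2.** *With probability at least $1-\delta/3$, the following holds for all nonempty $J\subseteq\mathcal K$ and all $X,Y\in\mathcal X(J)$: fewer than $|J|/(B+1)$ rows of $J$ overfit at least one of the functions $X_t-Y_{t'}$, $0\le t,t'\le T$.*

*Proof.* Fix $J$ of size $m$. Fix the $2Tm$ grid points that $X$ and $Y$ use on $J$, and a subset $I\subseteq J$ with $|I|\ge m/(B+1)$.

Conditional on the samples outside $J$, both runs are deterministic, and the rows in $J$ are still independent. By Lemma 1, the probability that every row of $I$ overfits one of the functions is at most

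$$\big(2(T+1)^2e^{-N\alpha^2/2}\big)^{|I|}\le\big(2(T+1)^2e^{-N\alpha^2/(4B)}\big)^m.$$

There are at most $K^m|\Gamma|^{2Tm}2^m$ choices of $J$, the grid points and $I$. The total failure probability is therefore at most $\sum_{m\ge1}p^m$, where

$$p=4K(T+1)^2|\Gamma|^{2T}e^{-N\alpha^2/(4B)}.$$

We have $p\le\delta/4$ once $N$ exceeds a constant multiple of $B\alpha^{-2}T\ell=O(BL^2H^3\ell^4/\xi^2)$, which (1) ensures. The sum is then at most $\delta/3$. ∎

By (1) and Hoeffding's inequality, with probability at least $1-\delta/3$,

$$|E_kV^*|\le\zeta\quad\text{for all }k.\tag{4}$$

Let $\mathcal E$ be the event that (4) and the conclusion of Lemma 2 both hold.

**Lemma 3.** *On $\mathcal E$, for all $t\le T$, no row overfits $\overline X_t-V^*$, and $\|\overline X_t-V^*\|\le4LH\zeta=\epsilon/25$.*

*Proof.* Let $\Delta_t=\overline X_t-V^*=\overline X_t-\overline X_0$. Lemma 2 with $J=\{k\}$ and $X=Y=\overline X$ shows that row $k$ does not overfit $\Delta_t$.

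We prove the bound by induction, starting from $\Delta_0=0$. If it holds at time $t$, then $\|\overline X_t\|\le2H$, so the rounding error is at most $\nu\le\zeta$. We have $V^*=G(P_{\mathcal K}V^*)$ and

$$\widehat P_k\overline X_t-P_kV^*=P_k\Delta_t+E_k\Delta_t+E_kV^*.$$

Lemma 1 and (2)–(4) now give

$$\|\Delta_{t+1}\|\le\gamma(1+L\alpha)\|\Delta_t\|+2L\zeta\le\Big(1-\frac1{2H}\Big)\|\Delta_t\|+2L\zeta\le4LH\zeta.\qquad∎$$

The next lemma is deterministic. It produces the coefficient $L-1$.

**Lemma 4.** *Let $X,U,W\in\mathbb R^{\mathcal S}$, and put $x=\|X-W\|$ and $y=\|U-W\|$. Suppose $\|W\|+3x\le13AR$. Then there is $\theta\in\Gamma^K$ such that $\theta(k)=[\widehat P_kX]$ for every row $k$ that does not overfit $X-U$, and*

$$\|G(\theta)-\widehat{\mathcal T}W\|\le\gamma(1+L\alpha)x+\gamma(L-1)y+L\nu.$$

*Proof.* Put $f=X-W$. Let $g$ be $X-U$ clipped to the interval $[-(x-y)_+,(x-y)_+]$. Then $g$ is a nondecreasing function of $X-U$, and

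$$\|g\|\le(x-y)_+,\qquad\|f-g\|\le\min\{x,y\}.$$

The second inequality is clear for $x\le y$, since then $g=0$. For $x>y$, consider a state $s$.

- If there is no clipping at $s$, then $|f(s)-g(s)|=|U(s)-W(s)|\le y$.
- If $(X-U)(s)>x-y$, then $g(s)=x-y$, and $g(s)-y\le(X-U)(s)-y\le f(s)\le x=g(s)+y$.
- Clipping from below is symmetric.

For a row that overfits $X-U$, set $\theta(k)=[\widehat P_kX-E_kg]$. For the other rows, set $\theta(k)=[\widehat P_kX]$. Each number being rounded has absolute value at most $\|W\|+3x$. In both cases, using Lemma 1 for the rows that do not overfit,

$$\theta(k)-\widehat P_kW=\widehat P_k(f-g)+P_kg+e_k,\qquad|e_k|\le\alpha\|g\|+\nu.$$

Multiplying by $\Lambda$ and using (2) gives

$$\|\Lambda(\theta-\widehat P_{\mathcal K}W)\|\le L\min\{x,y\}+(1+L\alpha)(x-y)_++L\nu.$$

Since $\min\{x,y\}+(x-y)_+=x$, the right side is at most $(1+L\alpha)x+(L-1)y+L\nu$. The first inequality of (2) completes the proof. ∎

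**Lemma 5.** *Assume $\mathcal E$. Let $W_0,\dots,W_T$ be a $\rho$-run with $\rho\le2$ and $w=\|W_0-V^*\|\le R$. There are auxiliary runs $X^0,\dots,X^D$ such that $X^D=\overline X$, no row overfits $\overline X_T-X_T^{D-1}$, and*

$$\|X_t^d-W_t\|\le(1+\xi)\big(c_t^{(d)}w+A_d\rho\big)+2\zeta\qquad(d\le D,\ t\le T).\tag{5}$$

*Proof.* Define

$$b_t^d=(1+L\alpha)^t\Big(c_t^{(d)}w+(\rho+L\nu)\sum_{i<t}c_i^{(d)}\Big).$$

By (3), $b_t^d$ is at most the right side of (5), which is at most $3AR$. Also $b_0^d=w$, and $b_t^0\ge\rho+L\nu$ for $t\ge1$. For $d\ge1$, Proposition 1 gives

$$b_{t+1}^d\ge\gamma(1+L\alpha)b_t^d+\gamma(L-1)b_t^{d-1}+L\nu+\rho.\tag{6}$$

We prove the following statement by induction on $n\le T$. The case $n=T$ gives the lemma.

> There are auxiliary runs $X^0,\dots,X^D=\overline X$ such that, for all $t\le n$, we have $\|X_t^d-W_t\|\le b_t^d$ for every $d$, and no row overfits $X_t^D-X_t^{D-1}$.

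For $n=0$, take every run equal to $\overline X$. For $n\ge1$, the statement for $n-1$ and Lemma 3 give

$$\|W_t\|\le2H+3AR\le4AR\qquad(t<n).\tag{7}$$

This is the only use of the induction hypothesis. We now construct the runs afresh.

*The first run.* Let $J_0=\mathcal K$. Define $X^0\in\mathcal X(J_0)$ by $\theta_t(k)=[\widehat P_kW_t]$ for $t<n$, with arbitrary grid points afterwards. By (7), for $t<n$,

$$\|X_{t+1}^0-W_{t+1}\|\le L\nu+\rho\le b_{t+1}^0.$$

*From $d-1$ to $d$.* Suppose $X^{d-1}\in\mathcal X(J_{d-1})$ has been constructed, and set $X_0^d=V^*$. For $t=0,\dots,n-1$ in turn, apply Lemma 4 to

$$(X,U,W)=(X_t^d,X_t^{d-1},W_t),$$

and set $X_{t+1}^d=G(\theta)$. The hypothesis of that lemma holds by (7) and $\|X_t^d-W_t\|\le b_t^d\le3AR$. Its conclusion, the definition of a $\rho$-run and (6) give $\|X_{t+1}^d-W_{t+1}\|\le b_{t+1}^d$. For $t\ge n$, use $\theta_t(k)=[\widehat P_kX_t^d]$ in every row.

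Let $J_d$ be the set of rows that overfit $X_t^d-X_t^{d-1}$ for some $t\le n$. No other row was corrected, so $X^d\in\mathcal X(J_d)$.

*Counting the corrected rows.* Suppose $J_d\ne\emptyset$. Both $X^d$ and $X^{d-1}$ belong to $\mathcal X(J_d\cup J_{d-1})$. Lemma 2 is uniform over sets and runs, so it applies to these data-dependent choices. It gives

$$|J_d|<\frac{|J_d|+|J_{d-1}|}{B+1},\qquad\text{that is,}\qquad|J_d|<\frac{|J_{d-1}|}{B}.$$

In particular $J_{d-1}\ne\emptyset$. If $J_D$ were nonempty, iterating this inequality would give $|J_D|<K/B^D=1$, a contradiction. Hence $J_D=\emptyset$. So $X^D=\overline X$, and no row overfits $X_t^D-X_t^{D-1}$ for $t\le n$. ∎

*Proof of Theorem 1.* We also apply the lemmas to the model with reward zero, using the same samples and constants. Denote its empirical operator by $\widehat{\mathcal T}_0$. Its optimal value is zero, so (4) is automatic for it. Thus $\mathcal E$ holds for both models with probability at least $1-\delta$. We work on this event.

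Let $(W_t)$ be a $\rho$-run with $\rho\le2$ and $w=\|W_0-V^*\|\le R$. Lemmas 3 and 5, together with (3), give

$$\|W_t-V^*\|\le\epsilon/10+(1+\xi)\big(c_t^{(D)}w+A\rho\big)\qquad(t\le T),\tag{8}$$

$$\|W_T-V^*\|\le\epsilon/10+(1+\xi)A\rho.\tag{9}$$

*Runs with a bounded start.* Let $\rho\le1$, and let $(V_t)$ be a $\rho$-run with $\|V_0-V^*\|\le10A$. By (8), $\|V_t-V^*\|\le23A^2\le R$ for $t\le T$. The right side of (9) is also at most $R$. By induction on $t$, we may therefore apply (9) to each window $V_{t-T},\dots,V_t$. This yields

$$\|V_t-V^*\|\le\epsilon/10+(1+\xi)A\rho\qquad(t\ge T).\tag{10}$$

Together, (8) and (10) prove the first claim of part 2.

*Runs with an arbitrary start.* We have $\|\widehat{\mathcal T}V-\widehat{\mathcal T}_0V\|\le1$ for all $V$. Hence a $\rho$-run with $\rho\le1$ is a $2$-run for $\widehat{\mathcal T}_0$. Since $\widehat{\mathcal T}_0$ is positively homogeneous, it remains a $2$-run after multiplication by a number in $(0,1]$.

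If $\|V_t\|\ge9A$, multiply $V_t,\dots,V_{t+T}$ by $9A/\|V_t\|$ and apply (9) in the zero-reward model. The last term of the scaled run has norm at most $5A$. Thus $\|V_{t+T}\|\le\frac59\|V_t\|$.

So at some time $\|V_t\|\le9A$, and then $\|V_t-V^*\|\le10A$. Applying (10) from that time proves the second claim of part 2. Taking a constant run proves the value bound in part 1.

*Existence.* Apply Horn's theorem to $\widehat{\mathcal T}$ and three balls centered at $V^*$: the closed ball of radius $\epsilon/10$, the open ball of radius $H$, and the closed ball of radius $R$. Its hypotheses follow from (8) and (10) with $\rho=0$. This proves part 3.

*The greedy policy.* Let $V$ be a $\rho$-solution. The value bound gives $\|V-V^*\|\le R$, so Lemma 5 applies to the constant run at $V$. Put $U=X_T^{D-1}$. By (3) and (5),

$$\|V-U\|\le2A_{D-1}\rho+4\zeta,\qquad\|U-\overline X_T\|\le4A\rho+8\zeta.$$

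No row overfits $\overline X_T-U$ or $\overline X_T-V^*$. Using Lemmas 1 and 3, (3), (4) and $A\le LHA_{D-1}$, we obtain

$$\begin{aligned}\|(\widehat P-P)V\|&\le2L\|V-U\|+L\alpha\|U-\overline X_T\|+L\alpha\|\overline X_T-V^*\|+L\zeta\\&\le5LA_{D-1}\rho+11L\zeta.\end{aligned}\tag{11}$$

Let $\mathcal T^{\widehat\pi}$ be the Bellman operator of $\widehat\pi$ in the true model. Because $\widehat\pi$ is greedy, both $\mathcal TV$ and $\mathcal T^{\widehat\pi}V$ are within $\|(\widehat P-P)V\|$ of $\widehat{\mathcal T}V$. Both operators are $\gamma$-contractions, so their fixed points are within $H(\rho+\|(\widehat P-P)V\|)$ of $V$. Therefore

$$\|V^*-V^{\widehat\pi}\|\le12LHA_{D-1}\rho+22LH\zeta\le12LHA_{D-1}\rho+\epsilon.\qquad∎$$

### B.2 Stochastic Games

*Proof of Theorem 3.* The argument through (11) uses only two properties of the maximum over actions: it is nonexpansive in the supremum norm, and it is positively homogeneous. The minimum has both properties, so that argument is unchanged.

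Consider the two true Bellman operators obtained by fixing $\widehat\pi_1$ or $\widehat\pi_2$ and letting the other player optimize. They are $\gamma$-contractions, with fixed points $\min_{\pi_2}V^{\widehat\pi_1,\pi_2}$ and $\max_{\pi_1}V^{\pi_1,\widehat\pi_2}$. By greediness, the empirical version of each operator sends $V$ to $\widehat{\mathcal T}V$. Both fixed points are therefore within $H(\rho+\|(\widehat P-P)V\|)$ of $V$, and (11) gives the claim. ∎

## C Lower Bound

**Definition 5 (Tree model).** The states are the vertices of a complete $n$-ary tree of height $D$ with root $x_0$, a sink $o$, and states $z_1,\dots,z_K$. There is one action, with reward $1/2$.

Each internal vertex $x$ has three feature coordinates, $(x,0)$, $(x,+)$ and $(x,-)$. The measure $\psi_{x,0}$ is the point mass at $x$. Both $\psi_{x,+}$ and $\psi_{x,-}$ are uniform on the children of $x$. There are at most $2n^{D-1}-1$ internal vertices, so at least one of the $K$ coordinates remains. For every remaining coordinate, $\psi$ is the point mass at $o$; call one of these coordinates $o$.

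With $\mathbf e$ denoting unit vectors, the features are

$$\phi(z_k)=\mathbf e_k,\qquad\phi(x)=\mathbf e_{x,0}+\frac{L-1}{2}(\mathbf e_{x,+}-\mathbf e_{x,-})\quad(x\text{ internal}),$$

and $\phi=\mathbf e_o$ at the leaves and the sink.

The true transition matrix is stochastic: internal vertices are absorbing, and leaves move to the sink. Assumption 1 holds with the representative states $z_k$. We have $V^*\equiv H/2$, and $\widehat{\mathcal T}V^*=V^*$ because the rows of $\widehat P$ sum to one.

For an internal vertex $x$, put $\sigma_x=(\widehat P_{x,+}-\widehat P_{x,-})/2$. This signed measure is supported on the children of $x$, and its positive and negative parts each have mass at most $1/2$. The empirical model satisfies

$$\widehat Pf(x)=f(x)+(L-1)\sum_y\sigma_x(y)f(y).\tag{12}$$

Define $\mu=1$ at the leaves, and $\mu(x)=\sum_y|\sigma_x(y)|\mu(y)$ at internal vertices. Then $0\le\mu\le1$.

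Define signs by $\chi(x_0)=1$ and $\chi(y)=\chi(x)\operatorname{sign}\sigma_x(y)$ for each child $y$ of $x$, where $\operatorname{sign}0=1$. Set $\chi=0$ outside the tree.

**Lemma 6.** *If $N\le\xi\delta n/D$, then $\mu(x_0)\ge1-\xi$ with probability at least $1-\delta$.*

*Proof.* The quantity $\|\sigma_x\|_1$ is the total variation distance between $\widehat P_{x,+}$ and $\widehat P_{x,-}$. It is at least $1-\widehat P_{x,-}(\operatorname{supp}\widehat P_{x,+})$, so its expectation is at least $1-N/n$.

The samples at $x$ are independent of those below $x$, and the subtrees of its children are identically distributed. Hence

$$\mathbb E\mu(x_0)\ge(1-N/n)^D\ge1-\xi\delta.$$

Apply Markov's inequality to $1-\mu(x_0)$. ∎

**Lemma 7.** *Let $h_t(x)=\chi(x)\gamma^t(\widehat P^t\chi)(x)$. At every vertex $x$ of height $d$,*

$$\mu(x)c_t^{(d)}\le h_t(x)\le c_t^{(d)}.$$

*Proof.* We have $h_0=1$ on the tree. At a leaf, $h_t=0$ for $t\ge1$. At an internal vertex, (12) and the choice of signs give

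$$h_{t+1}(x)=\gamma h_t(x)+\gamma(L-1)\sum_y|\sigma_x(y)|h_t(y).$$

Both inequalities follow by induction on $t$, using part 1 of Proposition 1. ∎

*Proof of Theorem 2.* We work on the event of Lemma 6.

*Part 1.* Take $V_0=V^*+\chi$. Then $\widehat{\mathcal T}^tV_0-V^*=\gamma^t\widehat P^t\chi$, whose value at the root is at least $(1-\xi)c_t^{(D)}$ by Lemma 7.

Next, set

$$W=\rho\sum_{t\ge0}\gamma^t\widehat P^t\chi.$$

The series converges on the tree by Lemma 7 and vanishes at the sink. It then converges at each $z_k$, with $W(z_k)=\gamma\widehat P_kW$. Since $W-\gamma\widehat PW=\rho\chi$, the function $V^*+W$ is a $\rho$-solution. Lemma 7 gives $W(x_0)\ge(1-\xi)A_D\rho$ and $\|W\|\le A_D\rho$.

*Part 2.* Let $Y$ be the set of children of the root, and set $\beta=\min\{1/2,\gamma LA_{D-1}\rho/4\}$. Give each $y\in Y$ a second action, with reward $1/2-\beta$ and feature

$$\frac{L+1}{2}\mathbf e_{x_0,+}-\frac{L-1}{2}\mathbf e_{x_0,-}.$$

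This action moves to a uniform element of $Y$. At all other states, the second action duplicates the first. Assumption 1 still holds, $V^*$ is still $H/2$, and the sampled rows are unchanged.

Let $Z=\{y\in Y:\sigma_{x_0}(y)>0\}$, so that $|Z|\le N<n$. Let $W'$ equal $W$ on the subtrees rooted in $Z$, and zero elsewhere. For $y\in Z$ we have $\chi(y)=1$, so $W'(y)\ge\mu(y)A_{D-1}\rho$. In particular $W'\ge0$ on $Y$.

The negative part of $\sigma_{x_0}$ has mass at most $1/2$, so $\sum_{y\in Z}\sigma_{x_0}(y)\mu(y)\ge\mu(x_0)-1/2\ge1/4$. Therefore

$$m:=\Big(\frac{L+1}{2}\widehat P_{x_0,+}-\frac{L-1}{2}\widehat P_{x_0,-}\Big)W'\ge(L+1)\sum_{y\in Z}\sigma_{x_0}(y)W'(y)\ge\frac{L+1}{4}A_{D-1}\rho.$$

Thus $\gamma m>\beta$, and we can choose $\tau\in(0,1]$ such that $q=\tau\gamma m-\beta$ lies in $(0,\rho]$.

Set $V=H/2+\tau W'$ below the root and at the sink. At the root, and then at each $z_k$, define $V$ by solving that state's empirical Bellman equation exactly. These choices do not affect the equations below the root or at the sink.

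At every state outside $Y$, the residual is at most $\tau\rho$. On $Y$, the second action has empirical value $H/2+q$, and there are two cases.

- If $y\in Z$, the first action has value $V(y)-\tau\rho$ and the second has value at most $V(y)+\rho$. The residual is at most $\rho$.
- If $y\notin Z$, the first action has value $H/2=V(y)$. The residual is $q\le\rho$, and the greedy policy takes the second action.

Hence $V$ is a $\rho$-solution. Start its greedy policy in $Y\setminus Z$. At each step spent in this set, it loses $\beta$ and remains in the set with probability at least $1-N/n\ge1-1/H$. No reward exceeds $1/2$, so its total loss is at least

$$\frac{\beta}{1-\gamma(1-1/H)}\ge\frac{\beta H}{2}=\min\Big\{\frac H4,\ \frac{\gamma LHA_{D-1}\rho}{8}\Big\}.\qquad∎$$

## D Tradeoff between Samples and Solver Accuracy

*Proof of Corollary 1.* Constants may depend on $\gamma,L,\epsilon,\delta$, and in part 1 on $\rho$. Since $1-\delta>\delta$, a sample size is not sufficient whenever Theorem 2 produces an error larger than $\epsilon$.

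*Part 1.* Choose $\epsilon'>0$ and $\xi\in(0,1/4]$ such that

$$\epsilon'+(1+\xi)A_D\rho\le\epsilon<(1-\xi)A_{D+1}\rho.$$

Theorem 1 with accuracy $\epsilon'$ gives $N^\star=\widetilde O(K^{1/D})$. Theorem 2 with height $D+1$ and $n=\lfloor(K/6)^{1/D}\rfloor$ gives $N^\star=\Omega(K^{1/D})$.

*Part 2.* Put $d=\log(1/\rho)/\log\kappa$, which tends to infinity. Since $A_D=\Theta(\kappa^D)$, there is a constant $c$ with two properties.

- For $D\le d-c$, both terms involving $\rho$ in part 1 of Theorem 1, with $\xi=1$, are at most $\epsilon/2$.
- For $D\ge d+c$, the value and policy errors of the $\rho$-solutions in Theorem 2, with $\xi=1/4$, exceed $\epsilon$. Here we use $\epsilon<H/4$.

Apply Theorem 1 with accuracy $\epsilon/2$ and $D=\lfloor\min\{d-c,\log K\}\rfloor$. Every $N\ge N_1$ is then sufficient, for a threshold $N_1$ with

$$\log N_1\le(1+o(1))\frac{\log K}{d}+O(\log\log K).\tag{13}$$

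The matching lower bound is trivial if $d>\log K/\log\log K$. Otherwise, apply Theorem 2 with $D=\lceil d+c\rceil$ and $n=\lfloor(K/6)^{1/D}\rfloor$, which tends to infinity. It gives $N^\star=\Omega(n/D)$, and hence

$$\log N^\star\ge(1-o(1))\frac{\log K}{d}-O(\log\log K).$$

Both bounds hold for the value criterion and for the policy criterion.

*Part 3.* Let $x=\sqrt{2\log\kappa\log K}$, fix $\eta\in(0,1)$, and put $N_\pm=\lceil e^{(1\pm\eta)x}\rceil$.

For the tolerance $N_+^{-1/2}$, (13) gives $\log N_1\le(1+o(1))x/(1+\eta)$. Thus $N_+$ is sufficient for this tolerance when $K$ is large.

For the tolerance $N_-^{-1/2}$, part 2 gives $\log N^\star=(1+o(1))x/(1-\eta)$. So for large $K$, no $N\le N_-$ is sufficient for this tolerance, and hence none is sufficient for the larger tolerance $N^{-1/2}$. Letting $\eta\to0$ completes the proof. ∎
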